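# Clustering With Soft Constraints: Nearly Tight Approximation Bounds for the Constrained Vector Quantization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi showed that satisfying a set of clustering constraints can be NP-complete. They proposed to minimize instead the constrained vector quantization error (CVQE), which charges for violations in units of squared distance. We determine how well this error can be minimized for $n$ points and $k$ centroids.

With must-link constraints only, we give a randomized algorithm with ratio $O(\sqrt k\log^{3/2}k)$. We also show that some ratio $\Omega(\sqrt k)$ is NP-hard for every sufficiently large fixed $k$, even in the plane. When cannot-link constraints are allowed, we achieve ratio $O(k^4\sqrt n)$, and ratio $n^{1/2-\eta}$ is NP-hard for all fixed $k\ge3$ and $\eta>0$. Both algorithms run in time $2^{O(k^2\log k)}$ times a polynomial. The must-link algorithm is polynomial in $k$ when the centroids are given.

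The must-link bounds come from a more general result. For every fixed $p>1$, the best ratio for 0-extension with $k$ terminals and distances raised to the power $p$ is $k^{\max\{(p-1)/2,\,p-2\}}$, up to polylogarithmic factors, unless NP $\subseteq$ BPP.

**Keywords:** k-Means clustering, constraints, approximation, 0-extension.

## 1 Introduction and Motivation

Background knowledge about a clustering is often given as must-link and cannot-link constraints on pairs of points. Davidson and Ravi [4] classified the complexity of satisfying these and other constraints. Since several cases are NP-complete, they moved the constraints into the objective, the CVQE. Their algorithm alternates between assigning points and updating centroids. It has been refined [18] and belongs to a large family of penalty-based heuristics [7].

This leaves open whether the new objective is tractable. We know of no approximation guarantee for it, or even for its assignment step. The approximation schemes for constrained k-Means [5] do not apply, since they treat constraints as hard and need an exact assignment routine.

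This paper makes the following contributions.

- We show that softening must-link constraints makes clustering harder. Hard must-link constraints reduce to weighted k-Means, which has a constant-factor approximation. Under the CVQE, a ratio $\Omega(\sqrt k)$ is NP-hard for every large fixed $k$, even in the plane.
- We match this bound up to a factor $O(\log^{3/2}k)$ with a randomized algorithm. It is polynomial for the assignment step, and exponential only in $k$ when it also chooses the centroids.
- We show that softening cannot-link constraints does not remove their difficulty. For fixed $k\ge3$, the best ratio grows with the data set, and its exponent in $n$ is exactly $1/2$ unless P = NP.
- We obtain nearly tight bounds for the underlying labeling problem, for every fixed power $p>1$ of the distance.

Earlier work on labeling falls into two groups. When the pair costs form a metric, 0-extension has logarithmic approximations [1] and polylogarithmic hardness [13]. When the labels lie on a line, convex costs can be minimized exactly [11], and truncated quadratic costs can be approximated [2]. Squared distances between arbitrary centroids belong to neither group. They are within a factor $k$ of their shortest-path metric, so [1] gives ratio $O(k\log k)$. This is the best previous bound that we know for the assignment step, and we know of no previous polynomial lower bound.

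Our rounding borrows several ideas. The linear program is that of Chekuri et al. [2]. Working at the scale of a vertex's distance to the terminals comes from [1, 15]. Exponential shifts and their tail bound come from [16]. Mapping onto a network, with discontinuities only where three scores tie, is modeled on the projection method of [6, 9]. The new ingredient is to combine these with a power of the distance in which short steps are discounted by a self-consistent amount.

Section 2 defines the problems and Section 3 treats the assignment step. Section 4 lets the centroids vary. Section 5 adds cannot-link constraints and collects the results in Table 1.

## 2 Definitions of the Error Function and the Optimization Problems

The input consists of points $s_1,\dots,s_n$ with rational coordinates, an integer $k\ge2$, and sets ML and CL containing $m$ constraints in total. Each pair of points appears in at most one constraint.

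A solution consists of centroids $C_1,\dots,C_k$ and an assignment $f$ of points to centroids. Let $\rho_j=\min_{l\ne j}\|C_j-C_l\|$. Dropping a factor $1/2$, the error function of [4] is

$$\mathrm{CVQE}=\sum_i\|s_i-C_{f(i)}\|^2+\sum_{uv\in \mathrm{ML}}\|C_{f(u)}-C_{f(v)}\|^2+\sum_{uv\in \mathrm{CL},\ f(u)=f(v)}\rho_{f(u)}^2 .$$

As in the assignment step of [4], a point need not go to its nearest centroid. Clusters may be empty and centroids may coincide. We write OPT for the minimum error. In the **assignment problem**, the centroids are given and only $f$ is chosen.

We will use the following problem. The case $p=1$ is 0-extension.

**$p$-Extension**

*Instance:* A graph with edge weights $w_{uv}\ge0$, a set $T$ of at most $k$ vertices called terminals, and a metric $d$ on $T$.

*Goal:* Find a map $f$ from the vertices to $T$ that fixes each terminal and minimizes $\sum_{uv}w_{uv}\,d(f(u),f(v))^p$.

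With must-link constraints only, the assignment problem reduces to 2-Extension (compare [10]). Take the distinct centroids as terminals and ML as the edges. Also join each point to its nearest centroid. All weights are 1.

Let $e(f)$ be the resulting cost, and let $b$ be the sum of squared distances from the points to their nearest centroids. The triangle inequality gives

$$b\le \mathrm{CVQE}(f),\qquad e(f)\le4\,\mathrm{CVQE}(f),\qquad \mathrm{CVQE}(f)\le 2b+2e(f).$$

So a ratio $\alpha$ for 2-Extension gives ratio $8\alpha+2$ for the assignment problem.

Ratios of randomized algorithms refer to expected cost. We describe algorithms in real arithmetic; polynomially many bits of precision suffice. Hidden constants may depend on $p$.

## 3 Complexity of the Assignment Step

**3.1 Overview.** We prove that $p$-Extension has the exponent
$$\theta(p)=\max\{(p-1)/2,\ p-2\}.$$
Two effects compete. Rounding may turn many short steps into one long jump, or it may push a short step across a wide gap between terminals. We use a parameter $\beta$ with $1\le\beta<2$ and $\beta\le p$ to balance them. For the CVQE, $p=2$ and $\beta=3/2$.

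**3.2 The Relaxation and Its Scales.** The linear program assigns to each vertex $u$ a distribution $\mu_u$ on $T$. For a terminal, this is the point mass at that terminal. For each edge $uv$ it chooses a joint distribution of a pair $(A,B)$ with marginals $\mu_u$ and $\mu_v$. It minimizes $\sum w_{uv}c_{uv}$, where $c_{uv}=\mathbf E\,d(A,B)^p$. Its value is at most the optimum.

Give each pair of terminals the *length* $\ell=d^{p/\beta}$, so that $d^p=\ell^\beta$. By Hölder's inequality, a path of at most $k$ edges and total length $M$ has endpoints $a,b$ satisfying

$$d(a,b)^p\le k^{p-\beta}M^\beta. \tag{3.1}$$

For $r\ge0$, let $\sigma_r$ be the shortest-path distance on $T$ when the lengths are reduced to $\max\{\ell-r/(4k),0\}$. Put $\sigma=\sigma_0$. A shortest path needs fewer than $k$ edges, so

$$0\le\sigma_r-\sigma_{r'}\le (r'-r)/4\qquad(r\le r'). \tag{3.2}$$

Let $D_u(a,r)=\mathbf E_{A\sim\mu_u}\sigma_r(A,a)$. This is continuous and nonincreasing in $r$. Hence the equation
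$$r=\min_aD_u(a,r)$$
has a unique solution $r_u$, which we call the *scale* of $u$. It can be found by bisection, and it is zero exactly when $\mu_u$ is a point mass. Write $D_u(a)=D_u(a,r_u)$, so that $\min_aD_u(a)=r_u$.

**Lemma 3.1.** *Let $uv$ be an edge with $r=r_u\ge r_v$, and let $h=\mathbf E\,\sigma_r(A,B)$. Then:*

*(a) $h^\beta\le c_{uv}$ and $h\,r^{\beta-1}\le(4k)^{\beta-1}c_{uv}$;*

*(b) $r-r_v\le h$, and $|D_u(a)-D_v(a)|\le5h/4$ for every terminal $a$.*

**Proof:** We have $\sigma_r(A,B)\le\ell(A,B)$, so Jensen's inequality gives $h^\beta\le c_{uv}$. Moreover, $\sigma_r(A,B)=0$ unless $r<4k\,\ell(A,B)$. This gives the second part of (a).

The triangle inequality gives $|D_u(a,r)-D_v(a,r)|\le h$. Therefore
$$r_v=\min_aD_v(a,r_v)\ge\min_aD_v(a,r)\ge r-h.$$
By (3.2), $D_v(a)$ and $D_v(a,r)$ differ by at most $h/4$, which proves (b). ∎

**3.3 The Rounding Algorithm.** Regard the complete graph on $T$ as a network of line segments with lengths $\ell$. For each pair of terminals, fix a shortest path $P_{ab}=P_{ba}$. The algorithm in Figure 1 places each vertex somewhere on this network and then moves it to a terminal.

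> 1. Solve the linear program and compute every $r_u$ and $D_u$. If $r_u=0$, call the terminal that supports $\mu_u$ *active* for $u$.
> 2. Let $\lambda=2+\ln k$. Draw independent exponential variables $X_a$ of mean 1, one per terminal. Repeat until all of them are at most $\lambda-1$.
> 3. **for** each $u$ with $r_u>0$ **do**
>    - (a) Compute the scores $y_u(a)=X_a-\lambda\ln D_u(a)$. Let $y_u^{(j)}$ be the $j$th largest, or $-\infty$ if there is none.
>    - (b) Let $z_u(a)=\max\{0,\ y_u(a)-\max\{y_u^{(3)},\,y_u^{(1)}-1\}\}$.
>    - (c) Call $a$ *active* for $u$ if $z_u(a)>0$, and let $q_u=z_u/\|z_u\|_1$.
> 4. If $u$ has one active terminal, place $u$ there. If it has two, $a$ and $b$, place it on $P_{ab}$ at distance $q_u(b)\sigma(a,b)$ from $a$.
> 5. Cut every segment at a uniformly random point. Each piece of the network now contains one terminal. Let $f(u)$ be the terminal in the piece containing $u$.

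*Figure 1: Algorithm for the $p$-Extension Problem*

Ties have probability zero, so every vertex has one or two active terminals. Terminals are mapped to themselves. Each attempt in Step 2 succeeds with probability at least $1-ke^{1-\lambda}>1/2$.

**Lemma 3.2.** *Every terminal $a$ active for $u$ satisfies $D_u(a)\le3r_u$. If $r_u>0$, then $\gamma_u=\max_az_u(a)$ satisfies $\mathbf E\,\gamma_u^{-t}\le4/(2-t)$ for $1\le t<2$.*

**Proof:** Assume $r_u>0$, since the first claim is otherwise clear. The largest score is at least $-\lambda\ln r_u$. An active terminal $a$ therefore satisfies
$$-\lambda\ln r_u-1\le y_u(a)\le\lambda-1-\lambda\ln D_u(a).$$
Thus $D_u(a)\le e\,r_u\le 3r_u$.

For the second claim, note that $\gamma_u=\min\{1,\ y_u^{(1)}-y_u^{(3)}\}$. We may assume there are at least three terminals. First ignore the rejection in Step 2. Condition on which two terminals have the largest scores, and on all the other scores. The top two scores are then independent, and each is conditioned only on exceeding $y_u^{(3)}$. By memorylessness, each exceeds it by at most $x$ with probability at most $x$.

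The rejection at most doubles probabilities. Hence $\Pr[\gamma_u\le x]\le2x^2$ for $x<1$, and
$$\mathbf E\,\gamma_u^{-t}\le1+\int_1^\infty2x^{-2/t}\,dx=\frac{2+t}{2-t}\le\frac4{2-t}.\qquad∎$$

**3.4 The Cost of an Edge.** Fix an edge $uv$, with $r$ and $h$ as in Lemma 3.1. By Lemma 3.2, (3.2) and the triangle inequality, two terminals active for the same endpoint are within $\sigma$-distance $7r$.

If $a$ is active for $u$ and $b$ is active for $v$, then
$$\sigma_r(a,b)\le D_u(a,r)+h+D_v(b,r)\le6r+h.$$
So $\sigma(a,b)\le7r+h$. We consider two cases.

*Case 1: $h\ge r/4$.* Each of $f(u)$ and $f(v)$ lies within $\sigma$-distance $7r$ of one of its active terminals. Thus $\sigma(f(u),f(v))\le21r+h\le85h$. By (3.1) and Lemma 3.1(a),
$$d(f(u),f(v))^p=O(k^{p-\beta})\,c_{uv}.$$

*Case 2: $h<r/4$.* By Lemma 3.1(b), all values of $D_u$ and $D_v$ are at least $3r/4$. It follows that the scores of $u$ and $v$ differ at each terminal by at most
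$$\xi=2\lambda h/r.$$
Their order statistics also differ by at most $\xi$. So $z_u$ and $z_v$ differ in at most four coordinates, by at most $2\xi$ in each. Consequently
$$\Delta:=\|q_u-q_v\|_1\le\frac{2\|z_u-z_v\|_1}{\|z_u\|_1}\le\frac{16\xi}{\gamma_u}.$$

Any two terminals active for $u$ or $v$ are within $\sigma$-distance $8r$. We join the positions of $u$ and $v$ by a walk as follows.

- If at most two terminals are active in total, both positions lie on one path $P_{ab}$. Follow it, for a length of at most $4r\Delta$.
- If the active sets are $\{a,b\}$ and $\{a,c\}$ with $b\ne c$, go through $a$. The length is at most $8r(q_u(b)+q_v(c))\le8r\Delta$.
- Otherwise the active sets are disjoint and $\Delta=2$. Go through one active terminal of each endpoint, for a length of at most $24r$.

In every case the walk consists of at most three subpaths of fixed shortest paths. It touches only segments of length at most $8r$. Its length $M$ satisfies
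$$M\le12r\Delta=O(\lambda h/\gamma_u).$$

Now consider the cuts of Step 5. The terminal assigned to a point changes along the walk only at a cut, and there it changes from one end of a segment to the other.

In each subpath, the fully covered segments form a path to which (3.1) applies. At most six segments in total are partly covered. Such a segment, of length $\ell$, is cut on the walk with probability at most $M/\ell$, and then contributes $d^p=\ell^\beta$. By the triangle inequality, the expectation of $d(f(u),f(v))^p$ over the cuts is therefore
$$O\big(k^{p-\beta}M^\beta+M\,r^{\beta-1}\big).$$

Average over the $X_a$, using Lemma 3.2 with $t=\beta$ and $t=1$. Then apply Lemma 3.1(a). In both cases we obtain

$$\mathbf E\,d(f(u),f(v))^p=O\!\left(\frac{\lambda^\beta k^{p-\beta}}{2-\beta}+\lambda k^{\beta-1}\right)c_{uv}.$$

Take $\beta=(p+1)/2$ if $p<3$, and $\beta=2-1/\lambda$ otherwise. Summing over the edges proves our first theorem.

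**Theorem 3.1.** *For fixed $p\ge1$ and arbitrary metrics, $p$-Extension has a randomized polynomial time algorithm with ratio $O(k^{(p-1)/2}\log^{(p+1)/2}k)$ if $p<3$, and ratio $O(k^{p-2}\log^3k)$ if $p\ge3$. In particular, the assignment problem under must-link constraints has ratio $O(\sqrt k\log^{3/2}k)$.*

**3.5 Hardness in the Plane.** Petrank [19] proved that the following problem is NP-hard for some constant $\eta_0>0$.

**Gap 3-Colorability**

*Instance:* A graph $H$.

*Question:* Is $H$ 3-colorable, or does every 3-coloring leave at least $\eta_0|E(H)|$ edges monochromatic?

**Theorem 3.2.** *For each fixed $p>1$ there is a $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $p$-Extension within $c\,k^{\theta(p)}$. This holds for terminals in the Euclidean plane.*

**Proof:** We prove the exponent $(p-1)/2$ here. The exponent $p-2$, which matters only for $p>3$, is proved in the appendix. Put
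$$L=\lfloor k/3\rfloor,\qquad g=\lceil L^{(p+1)/(2p)}\rceil,\qquad W=\lceil g^p/L\rceil.$$
For large $k$ we have $g\le L/8$.

*Terminals.* The terminals lie on a triangle whose corners have been removed. Identify a triple $(t_1,t_2,t_3)$ of sum $L$ with the point $(t_1,t_2)$. *Side $i$* is the segment where $t_i=0$ and the other two coordinates are at least $g$. *Corner $j$* is the point where $t_j=L$.

Take all integer points of the three sides as terminals. Add half-integer points of side 1 until there are exactly $k$ terminals. There are enough of these, since fewer than $6g$ are needed. Distinct terminals are at least $1/2$ apart, and different sides are $\Omega(g)$ apart.

*Links.* The graph has *side variables* and *corner variables*, each with a color in $\mathbb Z_3$. The color of a side variable is the side containing its label. The color of a corner variable is the index of the first largest coordinate of its label. A terminal can serve as a variable of either type with a prescribed color: use an integer point of the required side, or a terminal nearest to the required corner.

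A *link* between a side variable $x$ and a corner variable $z$ consists of:

- a new vertex $x'$;
- $W$ internally disjoint paths of $L$ edges from $x$ to $x'$;
- the edge $x'z$.

All weights are 1.

Suppose the two colors of a link are $i\ne j$. Label $x$ by an integer point of side $i$, and label $z$ by a terminal nearest to corner $j$. Put $x'$ at the end of side $i$ next to corner $j$, and let the paths move along side $i$ in unit steps. The link then costs
$$O(WL+g^p)=O(L^{(p+1)/2}).$$

Suppose instead that some labeling gives $x$ and $z$ the same color $i$. If $x'$ is not on side $i$, each of the $W$ paths changes sides, which costs $\Omega(Wg^p)=\Omega(L^p)$ in total. If $x'$ is on side $i$, the $i$th coordinates of $x'$ and $z$ differ by at least $L/2$. This also costs $\Omega(L^p)$.

*The reduction.* Links can thus express precoloring extension on bipartite graphs (compare [14]). Make each vertex of $H$ a side variable. For each edge $xy$ of $H$ and each color $c$, add corner variables $z_1,z_3$ and a side variable $z_2$. Link consecutive members of the sequence $x,z_1,z_2,z_3,y$. Use three further links to terminals to require
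$$z_1\in\{c,c+1\},\qquad z_2\in\{c+1,c+2\},\qquad z_3\in\{c+2,c\}.$$

If $x$ has color $c$, proper colors on these links force $z_1=c+1$, $z_2=c+2$ and $z_3=c$. If $x$ has another color, we can choose $z_1=c$, $z_2=c+1$ and a value of $z_3$ different from the color of $y$. So the seven links can all be properly colored unless $x$ and $y$ both have color $c$.

If $H$ is 3-colorable, the optimum is $O(L^{(p+1)/2}|E(H)|)$. In the other case, every labeling has at least $\eta_0|E(H)|$ links with equal colors, and so costs $\Omega(L^p|E(H)|)$. The ratio between these bounds is $\Omega(k^{(p-1)/2})$. ∎

## 4 Minimizing the Error Under Must-Link Constraints

**4.1 Overview.** Ordinary k-Means centroids can be poor for the CVQE. Centroids placed between the clusters may reduce the must-link penalty by turning one long step into many short ones. We therefore construct a list of candidates. We then show that being free to move the centroids does not avoid the hardness of Section 3.5.

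**4.2 Choosing the Centroids.** The next lemma allows both types of constraint, since Section 5 also uses it.

**Lemma 4.1.** *In time $2^{O(k^2\log k)}$ times a polynomial, we can either find a solution of error zero, or list tuples $(C_1,\dots,C_k,Q)$ with the following property. For some tuple, $Q=O(\mathrm{OPT})$ and some assignment to its centroids has error at most $Q$.*

**Proof:** *Guessing the optimum.* Error zero is possible exactly when both of the following hold:

- all must-link pairs consist of coincident points;
- $k$ centroids suffice to put one at every data location, and two at each location that contains both points of a cannot-link pair.

This is easy to test. Suppose the test fails, and let $\tau$ be the least distance between distinct data locations. Then $\mathrm{OPT}\ge\tau^2/100$. Indeed, given a solution of smaller error, we could move every centroid within $\tau/5$ of a location onto that location and obtain error zero.

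Also, OPT is at most $n$ times the squared diameter. So polynomially many guesses include a value $G$ with $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$.

*Normalizing an optimal solution.* Compute a constant-factor approximation $K$ for ordinary k-Means in polynomial time [12]. Its distortion $b$ is $O(G)$. Let $\Phi$ be the error function obtained by replacing each $s_i$ with its nearest point of $K$. Then
$$\Phi\le2b+2\,\mathrm{CVQE},\qquad \mathrm{CVQE}\le2b+2\Phi.$$
It is therefore enough to find centroids that allow $\Phi=O(G)$.

Take an optimal solution and keep its assignment throughout. Project its centroids orthogonally onto the affine hull of $K$. This does not increase $\Phi$.

Call a centroid *relevant* if its cluster is nonempty, or if it is a nearest neighbor of a centroid whose cluster violates a cannot-link constraint. Relevant centroids are within $2\sqrt\Phi$ of $K$. Move every other centroid to a point of $K$. Again $\Phi$ does not increase.

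*Discretizing.* Form a minimum spanning tree on the centroids and one root, whose distance to $C_j$ is $\mathrm{dist}(C_j,K)$. Write each centroid as its parent plus a vector. For a child of the root, the parent is its nearest point of $K$. All these vectors have length $O(\sqrt G)$ and lie in a known space of dimension less than $k$.

Let $\zeta^2=G/(k^2(n+m))$. Replace every vector shorter than $\zeta$ by zero. Replace every other vector by a member of a fixed net, with relative error at most $1/k$. A net of $k^{O(k)}\log(k(n+m))$ vectors suffices.

Consider two centroids, or a centroid and a point of $K$, at distance $x$. The tree path between them has at most $k$ edges. Each has length at most $x$, by minimality of the tree. The new distance is therefore at most $2x+k\zeta$. Thus the new value of $\Phi$ is at most $8\Phi+2G=O(G)$.

We list every choice of parents and net vectors, taking $Q$ to be a suitable constant multiple of $G$. Since $(\log N)^k\le k^{O(k)}N$, the list has the stated size. ∎

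Running the algorithm of Theorem 3.1 on every tuple and keeping the best solution gives the following.

**Theorem 4.1.** *Under must-link constraints, the CVQE can be approximated within $O(\sqrt k\log^{3/2}k)$ by a randomized algorithm whose running time is $2^{O(k^2\log k)}$ times a polynomial.*

The theorem also holds when some must-link constraints are hard. We merge their vertices in the 2-Extension instance, and Lemma 4.1 never changes the assignment. In particular, it holds subject to a δ-constraint, which is a conjunction of hard must-link constraints [4].

**4.3 Hardness With Free Centroids.**

**Theorem 4.2.** *There is a $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the CVQE within $c\sqrt k$. This holds for points in the plane with must-link constraints only, whether or not the centroids are given.*

**Proof:** Take the instance of Section 3.5 with $p=2$. Its graph is simple and has no edge between terminals. It is NP-hard to distinguish an optimum of at most $Y$ from an optimum of at least $Z$, where $Y\ge1$ and $Z=\Omega(\sqrt k)\,Y$ are integers.

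Let $N$ be the number of nonterminal vertices, and let $t=NL^2$. Build a clustering instance as follows.

1. Replace each nonterminal vertex by a block of $t$ points at the origin.
2. For each edge between nonterminals, must-link all $t^2$ pairs between their blocks.
3. For each edge between a terminal $a$ and a nonterminal $v$, must-link every point of $v$'s block to $t$ new private points located at $a$.
4. Place $8t^2Z$ unconstrained points at every terminal.

Suppose some labeling costs at most $Y$. Use the terminals as centroids, and assign each block according to that labeling. The error is at most $t^2Y+tNL^2\le2t^2Y$.

Conversely, suppose a solution has error below $t^2Z/8$. Step 4 forces a centroid within $1/8$ of each terminal. Terminals are at least $1/2$ apart, so this matches the $k$ centroids with the $k$ terminals. Label each point by the terminal matched to its centroid.

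A constraint from Step 2 costs at least a quarter of the squared distance between its labels. Now consider a private point at $a$ with label $b$, linked to a point with label $b'$. Its distortion and its constraint together cost at least
$$\tfrac14\big(d(a,b)^2+d(b,b')^2\big)\ge\tfrac18\,d(a,b')^2.$$

Choose one point uniformly from each block. This gives a random labeling of the original graph, and the error is at least $t^2/8$ times its expected cost. Hence some labeling costs less than $Z$.

The gap is therefore at least $Z/(16Y)$. The same argument applies if the centroids are fixed at the terminals. ∎

## 5 Cannot-Link Constraints and Combinations

**5.1 Overview.** Two centroids at the same place can absorb any number of cannot-link violations at no cost. Arranging this displaces up to $n$ points. On the other hand, if an optimal solution moves $t$ points away from their nearest centroids, those points have at most $t^2$ constraints among themselves. Balancing these two costs leads to the ratio $\sqrt n$.

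**5.2 Hardness.**

**Theorem 5.1.** *For all fixed $k\ge3$ and $\eta>0$, it is NP-hard to approximate the CVQE within $n^{1/2-\eta}$. This holds for points in $\mathbb R^k$ with cannot-link constraints only.*

**Proof:** We reduce from $k$-colorability of a graph $H$ with $N$ vertices. Let $t=N^a$ for an integer $a>1/\eta$. Replace each vertex by a block of $t$ points at the origin. For each edge, cannot-link all pairs between the two blocks. Place $t^2$ unconstrained points at each of the $k$ unit coordinate vectors. Then $n\le2kt^2$.

If $H$ is $k$-colorable, using the unit vectors as centroids gives error $Nt$.

Suppose $H$ is not $k$-colorable and some solution has error below $t^2/100$. Each unit vector then has its own centroid within $1/10$, so every $\rho_j$ exceeds 1. Every choice of one point per block contains a violated constraint. Averaging over these choices shows that at least $t^2$ constraints are violated, a contradiction.

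The gap $t/(100N)$ exceeds $n^{1/2-\eta}$ for large $N$. ∎

**5.3 An Algorithm for Both Types of Constraint.** Take the good tuple from Lemma 4.1, and let $f^*$ be an assignment of error at most $Q$. Put $R^2=Q/\sqrt n$.

*Merging centroids.* Group the centroids into the connected components of the relation "distance at most $R$". Move every centroid to the position of one fixed member of its group. Each centroid moves by at most $kR$. Different groups remain more than $R$ apart, and distances between centroids in different groups grow by a factor of at most $3k$.

We now use the groups as labels, with $d$ denoting the distance between them. Let $\rho(a)=0$ if group $a$ contains two or more centroids. Otherwise let $\rho(a)$ be its distance to the nearest other group. The cost of a constraint $uv$ is
$$\psi_{uv}(a,b)=d(a,b)^2\ \ \text{(must-link)},\qquad \psi_{uv}(a,b)=\rho(a)^2\,[a=b]\ \ \text{(cannot-link)}.$$

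Both types satisfy

$$\psi_{uv}(a,b')\le2\psi_{uv}(a,b)+2d(b,b')^2. \tag{5.1}$$

For a cannot-link constraint, this holds because $\rho(a)\le d(a,b)$ whenever $b\ne a$.

Let $\pi(u)$ be the group of the centroid originally nearest to $s_u$. Define
$$\Psi(f)=\sum_ud(\pi(u),f(u))^2+\sum_{uv}\psi_{uv}(f(u),f(v)).$$
The growth bound on distances gives $\Psi(f^*)\le F:=36k^2Q$. Conversely, the error of any assignment $f$ to the moved centroids is at most
$$3Q+3nk^2R^2+3\Psi(f).$$

*Assigning points.* Let $\Lambda=3F/R^2=108k^2\sqrt n$, and define
$$\phi_u(a)=\sum_{v:\,uv\text{ is a constraint}}\psi_{uv}(a,\pi(v)).$$
The algorithm gives each point $u$ the label $f(u)$ that minimizes
$$\phi_u(a)+\Lambda\,d(\pi(u),a)^2.$$

By (5.1), and because no pair is constrained twice, $\phi_u(f^*(u))\le2\Psi(f^*)\le2F$ for every $u$. Let $U$ be the set of points with $f^*(u)\ne\pi(u)$. Then $|U|\le F/R^2\le\Lambda$.

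For $u\notin U$, the label $\pi(u)$ has value at most $2F$. Every other label has value more than $\Lambda R^2=3F$. So $f=f^*=\pi$ outside $U$.

Inside $U$, comparing $f(u)$ with $f^*(u)$ gives

$$\sum_{u\in U}\Big(\phi_u(f(u))+\Lambda\,d(\pi(u),f(u))^2\Big)\le2F|U|+\Lambda F\le3\Lambda F. \tag{5.2}$$

We can now bound the terms of $\Psi(f)$.

- Constraints with no endpoint in $U$ cost at most $F$ in total.
- A constraint with exactly one endpoint $u\in U$ is a term of $\phi_u(f(u))$.
- A constraint $uv$ inside $U$ costs at most $2\psi_{uv}(f(u),\pi(v))+2d(\pi(v),f(v))^2$, by (5.1). Each $v$ belongs to at most $|U|\le\Lambda$ such constraints.

Together with (5.2), these bounds give $\Psi(f)\le F+9\Lambda F=O(k^4\sqrt n)\,Q$. Trying every tuple from Lemma 4.1 yields the final result.

**Theorem 5.2.** *Under must-link and cannot-link constraints together, the CVQE can be approximated within $O(k^4\sqrt n)$ by a deterministic algorithm whose running time is $2^{O(k^2\log k)}$ times a polynomial.*

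| Constraints | Centroids | Ratio achieved | NP-hard ratio |
|---|---|---|---|
| Must-Link | given | $O(\sqrt k\log^{3/2}k)$ | $c\sqrt k$, for large $k$ |
| Must-Link | free | $O(\sqrt k\log^{3/2}k)$ | $c\sqrt k$, for large $k$ |
| Cannot-Link | free | $O(k^4\sqrt n)$ | $n^{1/2-\eta}$, for $k\ge3$ |
| Both | free | $O(k^4\sqrt n)$ | $n^{1/2-\eta}$, for $k\ge3$ |

*Table 1: Results for Minimizing the CVQE. The first algorithm is polynomial, and the others are polynomial for fixed $k$. The must-link algorithms are randomized.*

## 6 Conclusion and Future Work

Moving constraints into the CVQE ensures that a solution exists, but good solutions remain hard to find. Must-link constraints, whose feasibility problem takes linear time, lead to a barrier of $\sqrt k$. Cannot-link constraints raise the barrier to $\sqrt n$ for fixed $k\ge3$. Our algorithms attain both exponents.

Several questions remain. We do not know whether the logarithmic factor in Theorem 3.1 is needed when $p=2$. We also do not know whether Theorem 4.1 can be achieved in time polynomial in $k$. Finally, our bounds do not settle $k=2$ with cannot-link constraints, or the CVQE subject to an ε-constraint.

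## 7 Appendix

We complete Theorem 3.2 by proving the exponent $p-2$. A related topological obstruction is used for retractions onto a cycle in [8].

**Terminals.** Let $L=\lfloor k/8\rfloor$. Let $T$ be the integer points on the boundaries of the squares $[0,L]^2$ and $[-L,0]^2$. They form a graph $\Gamma$ consisting of two cycles of length $4L$ that meet at the origin. Euclidean distance on $T$ is within a factor 2 of distance in $\Gamma$.

The fundamental group of $\Gamma$ is free on the two cycles, which we call $A$ and $B$. In this group, an element that commutes with $A$ is a power of $A$, and likewise for $B$. A nontrivial power of $A$ does not commute with a nontrivial power of $B$ [3].

**Equations.** Let $H$ be an instance of Gap 3-Colorability. Introduce variables $x_{vc}$ and $y_{vc}$ for each vertex $v$ and color $c$. The equations for $v$ are
$$x_{v1}x_{v2}x_{v3}A^{-1}=1,\qquad y_{v1}y_{v2}y_{v3}B^{-1}=1,$$
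$$[x_{vc},A]=1,\qquad[y_{vc},B]=1,\qquad[x_{vc},y_{vc'}]=1\quad(c\ne c').$$
Each edge $uv$ receives its own copy of the equations for $u$ and $v$, together with $[x_{uc},y_{vc}]=1$ for all $c$.

If the equations for $v$ hold, some $x_{vc}$ is nontrivial. This forces $y_{vc'}=1$ for $c'\ne c$, and hence $y_{vc}=B$. Color $v$ by the least such $c$. If all equations of an edge hold, its endpoints then have different colors.

Conversely, given a proper coloring, set $x_{vc}=A$ and $y_{vc}=B$ when $v$ has color $c$. Set all other variables to 1. This satisfies every equation, and no equation then involves both $A$ and $B$.

**The graph.** Represent each variable by a loop of $4L$ edges through the origin, with new interior vertices. Represent $A$ and $B$ by their cycles of terminals. Every equation is a word of length four. For each equation, add a square grid with $4L$ unit-weight edges per side, and glue its sides to the four loops in the order and orientation of the word. The only weighted edges are those of the grids.

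**Completeness.** Suppose $H$ is 3-colorable. Label each variable loop either constantly by the origin or by one traversal of its cycle, according to the solution above.

The boundary of each grid then lies in one cycle of $\Gamma$ and has winding number zero. It therefore lifts to an integer function $F$ that changes by at most 1 along each boundary edge. Distance along the boundary is at most twice the distance in the grid. So
$$v\mapsto\min_{b\text{ on the boundary}}\big(F(b)+2\,\mathrm{dist}(v,b)\big)$$
extends $F$ and changes by at most 2 along each grid edge [17]. Reducing modulo $4L$ labels the grid at cost $O(L^2)$. The total cost is $O(L^2|E(H)|)$.

**Soundness.** Given any labeling, call an edge *short* if its labels are at distance less than $L$ in $\Gamma$. Map each short edge to the unique shortest path between its labels. A loop whose edges are all short then determines a group element. Give any other variable an arbitrary value.

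A grid cell with four short edges maps to a closed walk of length less than $4L$, which is contractible. Hence a grid with only short edges satisfies its equation.

Color the vertices by the rule above, choosing arbitrarily where it does not apply. Every monochromatic edge of $H$ then owns a grid with an edge that is not short. If $H$ is a negative instance, the cost is therefore $\Omega(L^p|E(H)|)$. The gap is $\Omega(k^{p-2})$. ∎
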